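# THE SLOWEST ALMOST SURE CONVERGENCE RATE OF THE KACZMARZ ALGORITHM WITH RANDOM MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Kaczmarz algorithm in $\mathbb R^d$ is driven by independent measurement directions with probabilistic lower frame bound $\beta$, its mean squared error decays at least as fast as $(1-\beta)^n$. We ask how slowly it can converge almost surely. We prove that the almost sure exponent of the squared error is always at most $-\beta\big(1+\frac{3-o(1)}{2d}\big)$ as $d\to\infty$, and that the constant $3$ is optimal for every $\beta$. It follows that the rate found by Chen and Powell for Gaussian measurements is, through second order in $1/d$, a guarantee for all isotropic measurements. Thus the uniform distribution on the sphere, which has the best Kaczmarz bounds, is asymptotically the slowest isotropic distribution. We also show that it is not exactly the slowest in any dimension, and that in the plane the slowest is the Mercedes-Benz frame.

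*Key words and phrases.* Almost sure convergence, Kaczmarz algorithm, Lyapunov exponents, probabilistic frames.

## 1. Introduction

The Kaczmarz algorithm [11] recovers a vector $x\in\mathbb R^d$, $d\ge2$, from linear measurements $y_n=\langle x,\varphi_n\rangle$ by enforcing one measurement at a time. From any $x_0\in\mathbb R^d$ it computes
$$x_n=x_{n-1}+\frac{y_n-\langle\varphi_n,x_{n-1}\rangle}{\|\varphi_n\|^2}\,\varphi_n .$$
With $u_n=\varphi_n/\|\varphi_n\|$ and $P_n=I-u_nu_n^T$, the error $z_n=x-x_n$ obeys $z_n=P_nz_{n-1}$. We assume that $z_0\neq0$, and measure the speed of a single run by
$$\Lambda=\limsup_{n\to\infty}\frac1n\log\|x-x_n\|^2 .$$

Suppose that the $u_n$ are independent and that $\mathbb E\,u_nu_n^T\succeq\beta I$. The argument of Strohmer and Vershynin [14] gives $\mathbb E\|z_n\|^2\le(1-\beta)^n\|z_0\|^2$. Equality holds when the $u_n$ are *isotropic*, that is, when $\beta=1/d$, so the mean squared error is the same for all isotropic distributions. Chen and Powell [4] proved the corresponding pathwise bound
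$$\Lambda\le\log(1-\beta),\qquad\text{almost surely.}\tag{1.1}$$
They also found that uniformly distributed directions, such as those of Gaussian vectors, do better than (1.1). In that case $\Lambda=-\log R_d$ almost surely, where
$$\log R_d=-\mathbb E\log\big(1-\langle e_1,u_1\rangle^2\big)=\frac1d+\frac{3}{2d^2}+O(d^{-3}).\tag{1.2}$$
For example, $R_2=4$, while (1.1) only gives decay like $2^{-n}$. In high dimensions the gain in the exponent is $d^{-2}+O(d^{-3})$.

Is this gain a benefit of rotation invariance? The known estimates suggest that it is. For general i.i.d. directions, [4] bounds $e^\Lambda$ by the logarithmic Kaczmarz bound
$$\sup_{z\in\mathbb S^{d-1}}\exp\mathbb E\log\big(1-\langle z,u_1\rangle^2\big).$$
Chen and Powell later proved [5] that the uniform distribution is the unique minimizer of this quantity among distributions on lines. For other isotropic distributions it can be as large as $1-1/d$, and then it adds nothing to (1.1).

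It is also known that such one-step bounds may be far from the truth [5, Example 3.5]. Agaskar, Wang and Lu [1] distinguished the typical from the mean squared exponent for a given matrix, and approximated the former by the nonrigorous replica method. Steinerberger [13] related the direction of the error to the small singular vectors. Bounds on higher moments and concentration inequalities appear in [3]. We know of no earlier improvement of (1.1) that depends only on $\beta$ and $d$.

**Overview and main results.** We determine, to second order, the slowest almost sure rate that is compatible with a given frame bound. Our main result, Theorem 5.2, states that
$$\Lambda\le-\beta\Big(1+\frac{3-o(1)}{2d}\Big),\qquad\text{almost surely,}\tag{1.3}$$
where $o(1)$ depends only on $d$. No incoherence, density, or identical distribution is assumed. The theorem also bounds the moments $\mathbb E\|z_n\|^{2s}$ for $0<s<1$, and Example 5.3 shows that the constant $3$ is optimal for every $\beta$. By (1.2), every isotropic sequence enjoys asymptotically at least the full gain of the uniform distribution.

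The number $3$ is the fourth moment of a standard Gaussian. In the expansion $\log(1-a^2)=-a^2-a^4/2-\cdots$, where $a$ is the normalized residual, the frame bound controls the first term. For a particular error vector the ratio $\mathbb Ea^4/(\mathbb Ea^2)^2$ may equal $1$. We show that the algorithm cannot stay near such vectors: unless it is already converging faster than (1.3), its residuals become close to scale mixtures of Gaussians.

Section 2 describes the measurements, and Section 3 collects estimates for the rescaled error. Section 4 proves the Gaussian approximation by applying those estimates to the algorithm run in reverse order. Section 5 contains the main theorem. Section 6 treats fixed dimensions. There we show that all independent isotropic sequences beat (1.1) if and only if $d\ge3$, that the uniform distribution is always a saddle point of the almost sure rate, and that the planar i.i.d. problem has an exact solution.

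Throughout, $C$ and the constants implied by $\lesssim$ are absolute.

## 2. Random measurements

We work under the hypotheses of [4, Corollary 4.2].

**Definition 2.1.** Let $\beta>0$. A finite or infinite sequence of random vectors $\{u_k\}\subset\mathbb S^{d-1}$ is *$\beta$-admissible* if its terms are independent and $M_k=\mathbb E\,u_ku_k^T\succeq\beta I$ for each $k$.

Taking traces gives $\beta\le1/d$. Shifts of an admissible sequence are admissible, and so are reversals of finite ones. We write
$$\theta=1-\beta\ge\tfrac12,\qquad D_k=M_k-\beta I\succeq0 .$$

**Example 2.2.** Sample the rows of a matrix $\Phi$ of full column rank independently, with probabilities proportional to their squared norms. The normalized rows are $\beta$-admissible with $\beta=\kappa(\Phi)^{-2}=\sigma_{\min}(\Phi)^2/\|\Phi\|_{\rm Fr}^2$, see [14].

**Example 2.3.** If $u$ is uniform on $\{\pm d^{-1/2}\}^d$, then $u$ is isotropic and $\langle e_1,u\rangle^2=1/d$. Its logarithmic Kaczmarz bound is therefore $1-1/d$.

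To handle measurements that are not isotropic we use the whitened vectors and their scaled leverage scores,
$$J_k=\sqrt\beta\,M_k^{-1/2},\qquad\tilde u_k=J_ku_k,\qquad\ell_k=\|\tilde u_k\|^2\in(0,1].$$
In the isotropic case $D_k=0$, $\tilde u_k=u_k$ and $\ell_k=1$.

**Lemma 2.4.** *There holds*
$$\mathbb E\,\tilde u_k\tilde u_k^T=\beta I,\qquad\mathbb E(u_k-\tilde u_k)(u_k-\tilde u_k)^T\preceq D_k,\qquad\|u_k-\tilde u_k\|^2\le1-\ell_k.\tag{2.1}$$
*The linear map $\mathcal P_k(A)=\theta^{-1}\mathbb E[P_kAP_k]$ preserves the semidefinite order, and $\mathcal P_k(I)\preceq I$.*

*Proof.* The first identity is immediate. The second matrix equals $(M_k^{1/2}-\sqrt\beta I)^2\preceq D_k$. The third claim follows from $(I-J_k)^2\preceq I-J_k^2$, since $0\preceq J_k\preceq I$. Finally, $\mathbb EP_k=I-M_k\preceq\theta I$. □

## 3. Basic estimates for the rescaled error

Let $\{u_k\}$ be $\beta$-admissible, and let $X_0$ be a unit vector, which may be random but is independent of $\{u_k\}$. Define
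$$X_k=\theta^{-1/2}P_kX_{k-1},\quad W_k=\|X_k\|^2,\quad a_k=\langle X_{k-1},u_k\rangle,\quad\omega_k=\mathbb E\langle X_{k-1},D_kX_{k-1}\rangle .$$
Since $\theta W_k=W_{k-1}-a_k^2$, the sequence $W_k$ is a supermartingale, and
$$\sum_{k=1}^n\omega_k=\theta(1-\mathbb EW_n)\le1.\tag{3.1}$$
Expressions such as $a_k^4W_{k-1}^{s-2}$ are taken to be zero when $W_{k-1}=0$.

**Lemma 3.1.** *Let $0<s<1$ and $L_n=\dfrac{1-\mathbb EW_n^s}{s(1-s)}$. Then $L_n$ is nondecreasing,*
$$\mathbb E(\sqrt{W_n}-1)^2+(1-\mathbb EW_n)\le L_n,\tag{3.2}$$
*and*
$$\sum_{k=1}^n\mathbb E\big[a_k^4W_{k-1}^{s-2}\big]\le2L_n+n\beta^2\theta^{-3}.\tag{3.3}$$

*Proof.* Monotonicity holds because $W_k^s$ is a supermartingale. For $w\ge0$ we have the refined Young inequality [12]
$$sw+1-s-w^s\ge\min(s,1-s)(\sqrt w-1)^2 .$$
This is the weighted AM–GM inequality for $\sqrt w$ and $1$ when $s\le1/2$, and for $\sqrt w$ and $w$ when $s\ge1/2$. Adding $s(1-w)$ and taking expectations gives (3.2).

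For (3.3), Taylor's theorem gives, for $0\le r\le1$,
$$(1-r)^s\le1-sr-\tfrac{s(1-s)}2r^2,\qquad1-s\beta\le\theta^s+\tfrac{s(1-s)}2\beta^2\theta^{-2}.$$
On $\{W_{k-1}>0\}$ take $r=a_k^2/W_{k-1}$, whose conditional mean given $X_{k-1}$ is at least $\beta$. Since $\theta^sW_k^s=W_{k-1}^s(1-r)^s$ and $\mathbb EW_{k-1}^s\le1$, we obtain
$$\mathbb EW_k^s\le\mathbb EW_{k-1}^s+\tfrac{s(1-s)}2\Big(\beta^2\theta^{-3}-\mathbb E\big[a_k^4W_{k-1}^{s-2}\big]\Big).$$
Now sum over $k$. □

The next lemma says that the error interacts mainly with measurements whose leverage $\ell_k$ is close to $1$. Its proof adapts the comparison between entropy production and the Dirichlet form of a square root, familiar from Markov chains [7].

**Lemma 3.2.** *If $n\beta\le d$, then $\sum_{k=1}^n\mathbb E[a_k^2(1-\ell_k)]\le3\log(1+d^3)+7$.*

*Proof.* Let $\eta=d^{-3}$, and for $t\ge0$ put
$$F(t)=(t+\eta)\log(1+t/\eta)-t,\qquad r(t)=\sqrt{t+\eta}-\sqrt\eta .$$
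Then $0\le F(t)\le tF'(t)$. The inequality $\log y\ge2(1-y^{-1/2})$ gives
$$F(t)-F(t')-F'(t')(t-t')=(t+\eta)\log\frac{t+\eta}{t'+\eta}-(t-t')\ge(r(t)-r(t'))^2.\tag{3.4}$$

Let $\Sigma_k=\mathbb EX_kX_k^T$ and $Z_k=r(\Sigma_k)$, so that $\Sigma_k=\mathcal P_k(\Sigma_{k-1})$ and $\operatorname{tr}\Sigma_k\le1$. Fix $k$. Let $(t_j,p_j)$ and $(t_i',p_i')$ be orthonormal systems of eigenpairs for $\Sigma_{k-1}$ and $\Sigma_k$, and set $T_{ij}=\theta^{-1}\mathbb E\langle p_i',P_kp_j\rangle^2$. The row sums $c_i$ and the column sums of $T$ are at most $1$, and $t_i'=\sum_jT_{ij}t_j$. By (3.4),
$$\begin{aligned}\theta^{-1}\mathbb E\|P_kZ_{k-1}-Z_kP_k\|_{\rm Fr}^2&=\sum_{i,j}T_{ij}\big(r(t_j)-r(t_i')\big)^2\\&\le\sum_jF(t_j)-\sum_i\big[c_iF(t_i')+(1-c_i)t_i'F'(t_i')\big]\\&\le\operatorname{tr}F(\Sigma_{k-1})-\operatorname{tr}F(\Sigma_k).\end{aligned}$$
Apply the matrix on the left to the unit vector $u_k$, use $P_ku_k=0$, and sum over $k$. This gives
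$$\sum_{k=1}^n\mathbb E\|P_kZ_{k-1}u_k\|^2\le\operatorname{tr}F(\Sigma_0)\le F'(1)=\log(1+d^3).\tag{3.5}$$

Now write $Z=Z_{k-1}$, $\Sigma=\Sigma_{k-1}$ and $A=I-J_k^2$. We have $0\preceq A\preceq I$, $\beta A\preceq D_k$ and $\|A^{1/2}u_k\|^2=1-\ell_k$. The orthogonal decomposition $Zu_k=cu_k+P_kZu_k$ gives
$$\|Zu_k\|^2(1-\ell_k)\le\|A^{1/2}cu_k\|^2+\|P_kZu_k\|^2\le2\|A^{1/2}Zu_k\|^2+3\|P_kZu_k\|^2 .$$
Moreover, $\Sigma-Z^2=2\sqrt\eta\,Z\succeq0$ and $\operatorname{tr}Z\le\sqrt d$. Hence
$$\mathbb E\|A^{1/2}Zu_k\|^2=\beta\operatorname{tr}(AZ^2)+\operatorname{tr}(ZAZD_k)\le2\omega_k,\qquad\mathbb E\langle u_k,(\Sigma-Z^2)u_k\rangle\le\frac{2\beta}d+\omega_k .$$
It follows that
$$\mathbb E[a_k^2(1-\ell_k)]=\mathbb E[\langle u_k,\Sigma u_k\rangle(1-\ell_k)]\le3\,\mathbb E\|P_kZu_k\|^2+5\omega_k+2\beta/d .$$
Sum over $k$ and use (3.1) and (3.5). □

Combining (3.1), (3.3) with $s=1/2$, and Lemma 3.2 gives the following.

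**Corollary 3.3.** *If $n\beta\le d$, then*
$$\sum_{k=1}^n\mathbb E\Big[\langle X_{k-1},D_kX_{k-1}\rangle+a_k^4\|X_{k-1}\|^{-3}+a_k^2(1-\ell_k)\Big]\lesssim\log d .$$

The bound on the middle term is analogous to the relation between replica overlaps and the normalized partition function of a directed polymer [6].

## 4. Gaussian approximation of the residuals

We need a standard quantitative form of the martingale central limit theorem, cf. [10], and include its short proof.

**Lemma 4.1.** *Let $\Delta_1,\dots,\Delta_m$ be bounded martingale differences for a filtration $\{\mathcal F_k\}_{k=0}^m$. Let $S=\sum_k\Delta_k$ and $V=\sum_k\mathbb E[\Delta_k^2\mid\mathcal F_{k-1}]$. If $U\ge0$ is $\mathcal F_0$-measurable, then*
$$\big|\mathbb Ee^{iS}-\mathbb Ee^{-U/2}\big|\le\sum_k\mathbb E|\Delta_k|^3+\tfrac12\mathbb E|V-U| .$$

*Proof.* Put $\sigma_k^2=\mathbb E[\Delta_k^2\mid\mathcal F_{k-1}]$, $p_k=(U-\sum_{l\le k}\sigma_l^2)_+$ and $\Xi_k=\exp(i\sum_{l\le k}\Delta_l-p_k/2)$. Taylor's theorem gives
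$$\big|\mathbb E[e^{i\Delta_k}\mid\mathcal F_{k-1}]-e^{-\sigma_k^2/2}\big|\le\mathbb E[|\Delta_k|^3\mid\mathcal F_{k-1}].$$
Since $p_k$ is $\mathcal F_{k-1}$-measurable and $0\le p_{k-1}-p_k\le\sigma_k^2$,
$$|\mathbb E\Xi_k-\mathbb E\Xi_{k-1}|\le\mathbb E|\Delta_k|^3+\tfrac12\mathbb E(\sigma_k^2-p_{k-1}+p_k).$$
The last terms sum to $\frac12\mathbb E(V-U)_+$. Finally, $\Xi_0=e^{-U/2}$ and $|\Xi_m-e^{iS}|\le\frac12(U-V)_+$. □

From now on $X_0$ is a deterministic unit vector, and
$$K=d^{1/80},\qquad n_*=\lceil\sqrt d/\beta\rceil,\qquad\rho_k=\mathbb E\big(|a_k|-K^2d^{-1/2}\big)_+^2 .$$

**Proposition 4.2.** *Let $d$ be larger than an absolute constant, let $n_*/K\le N\le n_*$, and suppose that*
$$\sum_{k=1}^{n_*}\rho_k\le n_*\beta K^{-4}.\tag{4.1}$$
*Let $v\in\mathbb S^{d-1}$ be isotropic and independent of $u_1,\dots,u_N$, and put $\zeta=\sqrt d\,\langle X_N,v\rangle$. Then there is a random variable $U\ge0$ with $\mathbb EU\le1+C/K$ such that*
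$$\forall\,0<\tau\le1,\qquad\big|\mathbb Ee^{i\tau\zeta}-\mathbb Ee^{-\tau^2U/2}\big|\le C/K .\tag{4.2}$$
*In particular, $\mathbb E\cos(\tau\zeta)\ge e^{-\tau^2/2}-C/K$.*

*Proof.* The last claim follows from (4.2) by Jensen's inequality. We prove (4.2) in four steps.

*Step 1. The reversed algorithm.* Put $Y_N=v$ and $Y_{k-1}=\theta^{-1/2}P_kY_k$, and let $b_k=\langle Y_k,u_k\rangle$ and $\tilde b_k=\langle Y_k,\tilde u_k\rangle$. Then $Y_k$ is independent of $u_1,\dots,u_k$. By the symmetry of the $P_k$ and Lemma 2.4,
$$\zeta=\sqrt d\,\langle X_k,Y_k\rangle,\qquad\mathbb EY_kY_k^T\preceq I/d,\qquad0\le k\le N.\tag{4.3}$$

Let $m$ be the least integer with $\theta^m\le K^{-2}$. Then $\theta^{-m}\le2K^2$ and $m\beta\lesssim\log d\lesssim K^{1/2}$. The set $\{1,\dots,N\}$ contains at least $n_*/(2Km)$ disjoint intervals of length $m$. Apply Corollary 3.3 to the reversed sequence $u_N,\dots,u_1$ with initial vector $v$. By Markov's inequality, (4.1), and $n_*\beta\ge K^{40}$, one of these intervals $\mathcal B=\{j+1,\dots,j+m\}$ satisfies both
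$$\sum_{k\in\mathcal B}\rho_k\lesssim K^{-2}\tag{4.4}$$
and
$$\sum_{k\in\mathcal B}\mathbb E\Big[\langle Y_k,D_kY_k\rangle+b_k^4\|Y_k\|^{-3}+b_k^2(1-\ell_k)\Big]\lesssim K^{-38}.\tag{4.5}$$
This interval is deterministic, and all sums below are over $k\in\mathcal B$. By (2.1) and (4.5),
$$\sum\mathbb E(b_k-\tilde b_k)^2\lesssim K^{-38}.\tag{4.6}$$

For $j\le k\le j+m$, let $\mathbb E_k$ denote conditional expectation given $\mathcal G_k=\sigma(X_j,v,u_{k+1},\dots,u_N)$. These $\sigma$-algebras increase as $k$ decreases, and martingales will be taken in that order. For $k\in\mathcal B$ the vector $u_k$ is independent of $\mathcal G_k$.

Let $G=\{\|Y_{j+m}\|^2\le K\}\in\mathcal G_{j+m}$. Then $\Pr(G^c)\le1/K$, and on $G$ we have $\|Y_k\|^2\le2K^3$ for all $k\in\mathcal B$. Since $|b_k-\tilde b_k|\le\|Y_k\|$, (4.5) and (4.6) give
$$\sum\mathbb E\big[1_G(b_k^4+\tilde b_k^4)\big]\lesssim K^{-33}.\tag{4.7}$$

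*Step 2. Martingale approximation.* Let $w_j=\sqrt d\,X_j$ and $w_k=\theta^{-1/2}(I-M_k)w_{k-1}$, so that $w_k=\sqrt d\,\mathbb E[X_k\mid X_j]$. Put
$$f_k=\langle w_{k-1},u_k\rangle=\sqrt d\;\mathbb E[a_k\mid X_j,u_k].$$
Telescoping $\langle w_k,Y_k\rangle$ gives
$$\zeta=\langle w_{j+m},Y_{j+m}\rangle+\theta^{-1/2}\sum\big(\mathbb E_k[f_kb_k]-f_kb_k\big).$$
Since $\|I-M_k\|\le\theta$, (4.3) shows that the first term has second moment at most $\theta^m\le K^{-2}$.

Let $g_k$ be the point of $[-K^2,K^2]$ nearest to $f_k$, and define
$$h_k=\theta^{-1/2}\big(\mathbb E_k[g_k\tilde u_k]-g_k\tilde u_k\big),\qquad\Delta_k=\langle h_k,Y_k\rangle,\qquad S=\sum\Delta_k .$$
The vector $Y_k$ is independent of $(X_j,u_k)$. So (4.3) and the conditional Jensen inequality give
$$\mathbb E[(f_k-g_k)^2b_k^2]\le d^{-1}\,\mathbb E(|f_k|-K^2)_+^2\le\rho_k .$$
By orthogonality of martingale differences, (4.4) and (4.6),
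$$\mathbb E(\zeta-S)^2\le K^{-2}+4\sum\rho_k+4K^4\sum\mathbb E(b_k-\tilde b_k)^2\lesssim K^{-2}.\tag{4.8}$$
Also $\mathbb E_k|\Delta_k|^3\lesssim K^6\,\mathbb E_k|\tilde b_k|^3$ and $\sum\mathbb E\tilde b_k^2\le m\beta\lesssim K$. The Cauchy–Schwarz inequality and (4.7) yield
$$\sum\mathbb E[1_G|\Delta_k|^3]\lesssim K^6(K\cdot K^{-33})^{1/2}=K^{-10}.\tag{4.9}$$

*Step 3. The conditional variance is nearly determined in advance.* The matrix $B_k=\mathbb E_k[h_kh_k^T]$ is a function of $X_j$, and $0\preceq B_k\preceq2K^4\beta I$ by (2.1). The sum of the conditional variances of the $\Delta_k$ is $V=\sum\langle Y_k,B_kY_k\rangle$. For each value of $X_j$ define
$$A_j=0,\qquad A_k=B_k+\mathcal P_k(A_{k-1}).$$
By Lemma 2.4, $A_k\succeq0$ and $\|A_k\|\le2K^4m\beta\lesssim K^5$. Let $\Gamma_k=\langle Y_k,A_kY_k\rangle$ and $U=\Gamma_{j+m}$. Then $U\ge0$ is $\mathcal G_{j+m}$-measurable. Since $\Gamma_k=\langle Y_k,B_kY_k\rangle+\mathbb E_k\Gamma_{k-1}$,
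$$V-U=\sum(\Gamma_{k-1}-\mathbb E_k\Gamma_{k-1}).\tag{4.10}$$
In particular $\mathbb EU=\mathbb EV=\mathbb ES^2\le1+C/K$, by (4.8) and $\mathbb E\zeta^2=\mathbb EW_N\le1$.

With $q_k=A_{k-1}Y_k$ we have
$$\theta\,\Gamma_{k-1}=\langle Y_k,q_k\rangle-2b_k\langle u_k,q_k\rangle+b_k^2\langle u_k,A_{k-1}u_k\rangle ,$$
and the first term is $\mathcal G_k$-measurable. On $G$ we have $\|q_k\|^2\lesssim K^{13}$. Moreover, (2.1) gives
$$\langle u_k,q_k\rangle^2\le2(1-\ell_k)\|q_k\|^2+2\langle\tilde u_k,q_k\rangle^2,\qquad\mathbb E_k\langle\tilde u_k,q_k\rangle^4\le\beta\|q_k\|^4 .$$
The terms of (4.10) remain orthogonal after multiplication by $1_G$. Hence (4.5), (4.7) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbb E[1_G(V-U)^2]&\lesssim\sum\mathbb E\Big[1_G\Big(K^{13}b_k^2(1-\ell_k)+b_k^2\langle\tilde u_k,q_k\rangle^2+K^{10}b_k^4\Big)\Big]\\&\lesssim K^{-25}+\big(K^{-33}\,m\beta K^{26}\big)^{1/2}+K^{-23}\lesssim K^{-3}.\end{aligned}\tag{4.11}$$

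*Step 4. Conclusion.* Apply Lemma 4.1 to the differences $\tau1_G\Delta_k$ and the variable $\tau^21_GU$. By (4.9) and (4.11) the error is $O(1/K)$. Removing the factors $1_G$ costs $O(1/K)$, and so does replacing $S$ by $\zeta$, by (4.8). This proves (4.2). □

## 5. The slowest rate for general random measurements

We first bound the loss $L_n$ of Lemma 3.1 from below over a block of $n_*$ iterations.

**Proposition 5.1.** *Let $d$ be larger than an absolute constant. For every $\beta$-admissible sequence, every $X_0\in\mathbb S^{d-1}$ and every $0<s<1$,*
$$L_{n_*}\ge\frac{n_*\beta}{2d}\big(3-d\beta-Cd^{-1/240}\big).$$

*Proof.* Sums in this proof are over $1\le k\le n_*$. We may assume that $L_{n_*}\le3n_*\beta/(2d)$, since otherwise there is nothing to prove. As $n_*\beta\le2\sqrt d$, (3.2) then gives
$$\mathbb E(\sqrt{W_k}-1)^2+(1-\mathbb EW_k)\le3d^{-1/2},\qquad k\le n_*.\tag{5.1}$$
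Define
$$\bar a_k=\frac{a_k}{\max(1,\sqrt{W_{k-1}})},\qquad\tilde a_k=\langle X_{k-1},\tilde u_k\rangle,\qquad Q=\sum\mathbb E\bar a_k^4 .$$
Since $\bar a_k^4\le a_k^4W_{k-1}^{s-2}$, (3.3) gives
$$Q\le2L_{n_*}+n_*\beta^2\theta^{-3}\le5n_*\beta/d .\tag{5.2}$$
We have $\mathbb E(a_k-\bar a_k)^2\le\beta\,\mathbb E(\sqrt{W_{k-1}}-1)^2+\omega_k$ and $\mathbb E(a_k-\tilde a_k)^2\le\omega_k$. So, by (3.1) and (5.1),
$$\sum\mathbb E(a_k-\bar a_k)^2+\sum\mathbb E(a_k-\tilde a_k)^2\lesssim1.\tag{5.3}$$
The inequality $(|t|-c)_+\le t^2/(4c)$ now shows that, for large $d$,
$$\sum\rho_k\le2\sum\mathbb E(a_k-\bar a_k)^2+\frac{dQ}{8K^4}\le C+\tfrac58n_*\beta K^{-4}\le n_*\beta K^{-4}.$$
Thus (4.1) holds.

Let $v_k$ be independent of the measurements, with distribution defined by
$$\mathbb Eg(v_k)=(d\beta)^{-1}\,\mathbb E\big[\ell_k\,g(\tilde u_k/\sqrt{\ell_k})\big].$$
By (2.1), $v_k$ is an isotropic unit vector. Put $\zeta_k=\sqrt d\,\langle X_{k-1},v_k\rangle$, so that $\mathbb E\zeta_k^2=\mathbb EW_{k-1}\ge1-3d^{-1/2}$. Let $\psi(t)=\cos t-1+t^2/2$ and $0<\tau\le1$. Whenever $k-1\ge n_*/K$, Proposition 4.2 gives
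$$\mathbb E\psi(\tau\zeta_k)\ge e^{-\tau^2/2}-1+\frac{\tau^2}2-\frac CK\ge\frac{\tau^4}8-\frac{\tau^6}{48}-\frac CK .\tag{5.4}$$

On the other hand, $0\le\psi(t)\le t^4/24$ and $|\psi(t)-\psi(t')|\le|t^2-t'^2|$. Hence, for $0<\ell\le1$ and $p,q\in\mathbb R$,
$$\ell\,\psi(p/\sqrt\ell)\le\ell\,\psi(q)+|p^2-\ell q^2|\le q^4/24+|p^2-q^2|+q^2(1-\ell).$$
Taking $\ell=\ell_k$, $p=\tau\sqrt d\,\tilde a_k$ and $q=\tau\sqrt d\,\bar a_k$ gives
$$\beta\,\mathbb E\psi(\tau\zeta_k)\le\frac{\tau^4d}{24}\,\mathbb E\bar a_k^4+\mathbb E|\tilde a_k^2-\bar a_k^2|+\mathbb E[a_k^2(1-\ell_k)].\tag{5.5}$$
Since $\sum\mathbb E\tilde a_k^2\le n_*\beta$, (5.3) and the Cauchy–Schwarz inequality give $\sum\mathbb E|\tilde a_k^2-\bar a_k^2|\lesssim(n_*\beta)^{1/2}$. By Lemma 3.2 the last terms in (5.5) sum to $O(\log d)$. Both bounds are $O(n_*\beta/K)$.

Sum (5.5), using (5.4) for all but at most $2n_*/K$ indices and $\psi\ge0$ for the rest. The result is
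$$Q\ge\frac{n_*\beta}d\Big(3-\frac{\tau^2}2-\frac C{K\tau^4}\Big).$$
Choose $\tau^2=K^{-1/3}=d^{-1/240}$. The first inequality in (5.2), with $\theta^{-3}=1+O(1/d)$, completes the proof. □

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $\{\varphi_n\}_{n=1}^\infty\subset\mathbb R^d$ be almost surely nonzero random vectors such that $\{\varphi_n/\|\varphi_n\|\}_{n=1}^\infty$ is $\beta$-admissible. Put*
$$\epsilon_d=Cd^{-1/240},\qquad\gamma=\frac\beta{2d}(3-d\beta-\epsilon_d).$$
*Then, for all $0<s<1$ and $n\ge1$,*
$$\big(\mathbb E\|x-x_n\|^{2s}\big)^{1/s}\le2\,(1-\beta)^n\,e^{-(1-s)\gamma n}\,\|x-x_0\|^2 .\tag{5.6}$$
*Moreover,*
$$\Lambda\le\log(1-\beta)-\gamma\le-\beta\Big(1+\frac{3-\epsilon_d}{2d}\Big),\qquad\textit{almost surely.}\tag{5.7}$$

*Proof.* Take $X_0=z_0/\|z_0\|$, so that $\|z_n\|^2=\theta^nW_n\|z_0\|^2$. If $\gamma\le0$, then (5.6) follows from $\mathbb EW_n^s\le1$. By enlarging $C$ we may therefore assume that $\gamma>0$ and that $d$ is large.

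Proposition 5.1 gives $\mathbb EW_{n_*}^s\le\exp(-s(1-s)\gamma n_*)$, uniformly in the initial vector and the admissible sequence. Apply this conditionally on successive blocks of $n_*$ iterations, and use the supermartingale property on the final incomplete block. We obtain
$$\mathbb EW_n^s\le\exp\big(-s(1-s)\gamma(n-n_*)\big).$$
Since $\gamma n_*\le3d^{-1/2}\le\log2$, this proves (5.6).

If $r>\theta e^{-(1-s)\gamma}$, then (5.6) shows that $\sum_n(r^{-n}\|z_n\|^2)^s$ has finite expectation. Hence $\Lambda\le\log r$ almost surely. Letting $r$ decrease and then $s\to0$ along sequences gives the first inequality in (5.7). The second follows from $\log(1-\beta)\le-\beta-\beta^2/2$. □

We have not optimized the exponent $1/240$ or computed $C$, so Theorem 5.2 is an asymptotic statement in $d$. Its main term cannot be improved for any $\beta$, even for i.i.d. measurements.

**Example 5.3** (Sharpness). Let $d\ge3$, $0<\beta\le1/d$ and $p=(d-1)\beta$. Let the $u_n$ be i.i.d., equal to $e_d$ with probability $1-p$ and otherwise uniform on the unit sphere of $e_d^\perp$. This sequence is $\beta$-admissible.

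If $z_0\perp e_d$, the error stays in $e_d^\perp$. By rotation invariance, as in [4, Lemma 5.1], the ratios $\|z_n\|^2/\|z_{n-1}\|^2$ are i.i.d. copies of a variable $1-r$, where
$$\mathbb Er=\beta,\qquad\mathbb Er^2=\frac{3\beta}{d+1},\qquad\sum_{j\ge3}\frac{\mathbb Er^j}j=O(\beta d^{-2}).$$
Consequently $\Lambda=-\beta\big(1+\frac3{2d}+O(d^{-2})\big)$ almost surely. For fixed $0<s<1$,
$$\frac1s\log\mathbb E(1-r)^s=\log(1-\beta)-(1-s)\frac\beta{2d}\big(3-d\beta+O(1/d)\big).$$
So the constant $3$ is optimal in both (5.6) and (5.7).

Taking $\beta=1/d$ in (5.7) and recalling (1.2) answers the question raised in the introduction.

**Corollary 5.4.** *If the vectors $\varphi_n/\|\varphi_n\|$ are independent and isotropic, then*
$$\Lambda\le-\log R_d+Cd^{-2-1/240},\qquad\textit{almost surely.}$$
*In particular, the smallest possible gap between the mean squared exponent $\log(1-1/d)$ and the almost sure exponent is $(1+o(1))d^{-2}$, and the uniform distribution attains it asymptotically.*

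**Example 5.5** (Linear systems). For every consistent system $\Phi x=y$ with $d$ unknowns and full column rank, the randomization of Example 2.2 satisfies
$$\Lambda\le-\kappa(\Phi)^{-2}\Big(1+\frac{3-\epsilon_d}{2d}\Big),\qquad\text{almost surely.}$$

## 6. The slowest rate in a fixed dimension

For isotropic measurements, [4, Theorem 6.2] shows that $(1-1/d)^{-n}\|x-x_n\|^2$ converges almost surely to a random variable $X$. We first decide when this limit can be nonzero.

**Example 6.1.** Let $d=2$. Take independent $u_n$, uniform on $\{e_1,e_2\}$ for odd $n$ and on $\{(e_1\pm e_2)/\sqrt2\}$ for even $n$. If $z_0=(1,1)$, then $\|z_n\|^2=2^{-n}\|z_0\|^2$ for all $n$. Thus $X>0$ and (1.1) is an equality.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for every $d\ge3$ and all independent isotropic $\{u_n\}_{n=1}^\infty\subset\mathbb S^{d-1}$,*
$$\Lambda\le\log(1-1/d)-c\,d^{-2},\qquad\textit{almost surely.}$$
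*In particular, $X=0$ almost surely.*

*Proof.* By Theorem 5.2 it suffices to find a positive gap for each fixed $d\ge3$. Let $\theta=1-1/d$. We have $\mathbb E\|P_2P_1z\|\le\theta$ for unit $z$. The left side is a continuous function of $z$ and of the two isotropic laws, which range over a weakly compact set. It is therefore enough to exclude equality: iteration then gives $\mathbb E\|z_{2n}\|\le\alpha^n\|z_0\|$ with $\alpha=\alpha(d)<\theta$, and we conclude as in Theorem 5.2.

Equality would force $\|P_2P_1z\|^2=\theta^2$ almost surely. Conditioning on $u_1$ gives $\|P_1z\|^2=\theta$. Hence $\langle z,u_1\rangle^2=1/d$ and $\langle P_1z,u_2\rangle^2=\theta/d$ almost surely. Fix a value $v$ of $u_2$ for which the latter identity holds for almost every $u_1$, and put
$$f=\sqrt d\,\langle z,v\rangle,\qquad g=\sqrt d\,\langle z,u_1\rangle\langle u_1,v\rangle .$$
Then $|g|\le1$, $\mathbb Eg=f/d$, $\mathbb Eg^2=1/d$, and $(f-g)^2=\theta$ almost surely. Taking expectations gives $(f^2-1)(1-2/d)=0$, so $|f|=1$. But then $|g|=1-\sqrt\theta\le1/d$, which contradicts $\mathbb Eg^2=1/d$. □

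The next result shows that some error term is necessary in Corollary 5.4. Let $\mu_0$ be the uniform distribution on $\mathbb S^{d-1}$, and let $p_j$ be the associated Gegenbauer polynomial of degree $j$, normalized by $p_j(1)=1$. We use the following classical facts, see [9]. The mean of a spherical harmonic $h$ of degree $j$ over $\{y\in\mathbb S^{d-1}:\langle y,z\rangle=t\}$ is $p_j(t)h(z)$. Also, $|p_j|\le1$ on $[-1,1]$, and $p_6(0)<0<p_4(0)$.

**Theorem 6.3.** *Let $d\ge2$, and let $h\ne0$ be a real spherical harmonic of degree $k\in\{4,6\}$. For all sufficiently small $\varepsilon>0$ the distribution $\mu_\varepsilon=(1+\varepsilon h)\mu_0$ is isotropic, and i.i.d. measurements with this distribution almost surely satisfy*
$$\Lambda<-\log R_d\quad\textit{if }k=4,\qquad\Lambda>-\log R_d\quad\textit{if }k=6 .$$

*Proof.* Isotropy holds because $h$ is orthogonal to all polynomials of degree at most two. Normalize so that $\int h^2d\mu_0=1$. The errors are almost surely nonzero, and $\hat z_n=z_n/\|z_n\|$ is a Feller Markov chain. Its transition operator is $T_0+\varepsilon T_1$, where
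$$T_0g(z)=\int g\Big(\frac{P_uz}{\|P_uz\|}\Big)d\mu_0(u),\qquad T_1g(z)=\int g\Big(\frac{P_uz}{\|P_uz\|}\Big)h(u)\,d\mu_0(u),$$
and $P_u=I-uu^T$.

Let $t=\langle e_1,u\rangle$ with $u$ uniform. By rotation invariance, $T_0$ multiplies harmonics of degree $j$ by $\alpha_j=\mathbb Ep_j(\sqrt{1-t^2})$. Since $\alpha_j<1$ for $j\ge1$, the only invariant probability measure of $T_0$ is $\mu_0$.

The conditional mean of $\log(\|z_n\|^2/\|z_{n-1}\|^2)$ given the past is
$$-\log R_d+\varepsilon\,b\,h(\hat z_{n-1}),\qquad b=\mathbb E[p_k(t)\log(1-t^2)].$$
By Rodrigues' formula, $\mathbb E[t^{2j}p_k(t)]$ is zero for $2j<k$ and positive for $2j\ge k$. Expanding the logarithm shows that $b<0$.

The conditional second moments are bounded, so the strong law for martingales applies to these logarithms. Applied to a countable dense set of continuous test functions, it also shows that almost surely every weak limit of the empirical measures of $\{\hat z_n\}$ is invariant. Hence, almost surely, each limit point of $n^{-1}\log\|z_n\|^2$ has the form $-\log R_d+\varepsilon b\int h\,d\nu$, with $\nu$ an invariant probability measure for $T_0+\varepsilon T_1$.

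Invariance gives $(1-\alpha_k)\int h\,d\nu=\varepsilon\int T_1h\,d\nu$. By compactness and uniqueness, any choice of invariant measures tends weakly to $\mu_0$ as $\varepsilon\to0$. For fixed $u$ and uniform $z$, the direction of $P_uz$ is uniform in $u^\perp$, so $\int T_1h\,d\mu_0=p_k(0)$. Therefore, almost surely,
$$\Lambda=-\log R_d+\varepsilon^2\Big(\frac{b\,p_k(0)}{1-\alpha_k}+o(1)\Big),$$
with a deterministic bound on the $o(1)$ term. The coefficient is negative for $k=4$ and positive for $k=6$. □

In the plane the i.i.d. problem can be solved exactly. Here $\|z_{n+1}\|=|\langle u_n,u_{n+1}\rangle|\,\|z_n\|$ for $n\ge1$. So, on the event $z_1\ne0$, the ergodic theorem gives
$$\Lambda=\lambda:=\mathbb E\log\langle u_1,u_2\rangle^2,\qquad\text{almost surely.}$$
This is an instance of the formula for products of rank one matrices in [2]. We maximize it by a moment argument of the kind used for frame potentials, cf. [8].

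**Theorem 6.4.** *If $\{u_n\}_{n=1}^\infty\subset\mathbb S^1$ is i.i.d. and $\beta$-admissible, then*
$$\lambda\le-\tfrac83(\log2)\,\beta .$$
*Equality holds if and only if $\beta=1/2$ and the line spanned by $u_1$ is uniformly distributed on three lines at mutual angles $\pi/3$.*

*Proof.* Write $u_n=(\cos\phi_n,\sin\phi_n)$, $r=|\mathbb Ee^{2i\phi_1}|$ and $r'=|\mathbb Ee^{4i\phi_1}|$. The eigenvalues of $M_1$ are $(1\pm r)/2$, so it suffices to treat $\beta=(1-r)/2$. For $S=\sin^2(\phi_1-\phi_2)$ we have
$$\mathbb ES=\frac{1-r^2}2,\qquad\mathbb ES^2=\frac{3-4r^2+r'^2}8 .$$
The function $g(t)=-t^{-1}\log(1-t)=\sum_{j\ge0}t^j/(j+1)$ is increasing and strictly convex. Jensen's inequality for the distribution weighted by $S$ gives
$$-\frac\lambda\beta=\frac{\mathbb E[Sg(S)]}\beta\ge(1+r)\,g(t_0),\qquad t_0=\frac{\mathbb ES^2}{\mathbb ES}.\tag{6.1}$$

If $r\ge3/5$, use $t_0\ge\mathbb ES$ and $g(t)\ge1+t/2$. The right side of (6.1) is then at least $(1+r)(5-r^2)/4$. This is increasing on $[0,1]$, and at $r=3/5$ it equals $1.856>\frac83\log2$.

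If $r\le3/5$, then $t_0\ge t_1:=1-\frac1{4(1-r^2)}$, and $0<t_1\le3/4$. Hence $g(t_0)\ge\frac43\log(4(1-r^2))$. Also
$$-(1+r)\log(1-r^2)\le\frac{(1+r)r^2}{\sqrt{1-r^2}}\le2r^2 .$$
So the right side of (6.1) is at least $\frac43(\log4+r\log4-2r^2)\ge\frac83\log2$, with strict inequality if $r>0$.

Equality therefore requires $r=r'=0$ and, by strict convexity, $S\in\{0,3/4\}$ almost surely. Distinct lines in the support then meet at angle $\pi/3$, and $r=0$ forces three lines of equal weight. Conversely, this distribution has $\beta=1/2$ and $\lambda=\frac23\log\frac14$. □

Thus, for i.i.d. isotropic measurements in the plane, the mean squared error always decays like $2^{-n}$, while the slowest almost sure decay is $2^{-4n/3+o(n)}$ and occurs only for the Mercedes-Benz frame. For $d\ge3$ the slowest isotropic rate is given through second order by Corollary 5.4, but we do not know which distributions attain it exactly.
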